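# WHEN STRONG CONVERGENCE CAN BE FORCED FOR NONEXPANSIVE AND COCOERCIVE OPERATORS: A CRITERION AND THE EXACT NUMBER OF LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping on a bounded, closed, and convex subset of a separable Hilbert space $H$, and suppose that $T$ can be evaluated to any prescribed positive accuracy. We determine which problems over $Fix(T)$, with closed solution sets, admit an algorithm that converges strongly for every $T$. They are exactly the problems whose solutions can be selected continuously along decreasing sequences of closed convex sets. The criterion covers almost surely convergent randomized algorithms and extends to algorithms with any finite number of nested limits. We then prove that $k$ successive variational inequalities with cocoercive operators over $Fix(T)$ require, in the worst case, exactly $\min\{k+1,\dim H\}$ nested limits when no common solution is assumed. If $\dim H\ge k+2$, exact evaluations do not reduce this number.

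**Keywords.** Fixed point; Hierarchical variational inequality; Solvability complexity index; Strong convergence; Viscosity iteration.

## 1. Introduction-Preliminaries

Many models in signal recovery and machine learning describe their feasible points only as the fixed points of an operator, and ask for a feasible point with a further property. Throughout, $H\neq\{0\}$ is a separable real Hilbert space, $C\subset H$ is nonempty, bounded, closed, and convex, and $\mathcal K$ is the family of nonempty closed convex subsets of $C$. The nearest point projection onto $K\in\mathcal K$ is denoted by $P_K$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and then $Fix(T)\in\mathcal K$. An operator $A:C\to H$ is *cocoercive* if, for some $c>0$,
$$\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
For $K\in\mathcal K$, we write
$$Sol(A,K)=\{x\in K:\langle Ax,y-x\rangle\ge0,\ \forall y\in K\}.$$

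The Mann iteration may converge only weakly [7]. Strong convergence can be forced by an anchor (Halpern [8]), by a contraction (Moudafi [16]), or by projections onto outer approximations of $Fix(T)$ [18, 21]. Li and Yang [15] combined a contraction $f$, a cocoercive operator $A$, and an error term in the scheme
$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ y_n=(1-\beta_n)TP_C(Id-r_nA)w_n+\beta_nErr_n,\\ x_{n+1}=\gamma_nx_n+(1-\gamma_n)y_n.\end{cases}$$
Under conditions on the parameters, they proved strong convergence to the point $\bar x=P_\Omega f(\bar x)$, provided that $\Omega=Fix(T)\cap Sol(A,C)$ is nonempty.

Each theorem of this kind supplies one algorithm for one target. Two questions lie behind them. For which targets can strong convergence be forced at all? And what is the price of dropping the hypothesis $\Omega\ne\emptyset$?

In the second question, the natural substitute for $\Omega$ is $Sol(A,Fix(T))$. This set is always nonempty, and it equals $\Omega$ when $\Omega\neq\emptyset$. Such hierarchical problems have been studied extensively; see, e.g., [1, 2, 5, 10, 17, 20]. Convergence of the iterates is typically obtained under an error bound, a summability condition linking the parameters to the data, or a condition on the generated sequence. Bounds on what can be achieved in a fixed number of steps are known [24], but such bounds do not exclude convergence.

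In this paper, we answer both questions for algorithms that evaluate $T$ to a positive accuracy of their own choice. Theorem 2.1 gives a necessary and sufficient condition for every problem with closed solution sets. Theorem 2.2 shows that, in the worst case, each level of a hierarchy costs one more passage to the limit, until the number of limits reaches the dimension. With one additional dimension, its lower bound also holds for exact evaluations. In particular, no first-order algorithm has iterates converging to a solution for all smooth convex bilevel problems in $\mathbb R^3$ (Corollary 2.3).

We use several earlier ideas. The sufficiency of our criterion adapts the argument of Kimura and Takahashi [13], and the upper bound $k+1$ comes from repeated regularization in the sense of Browder [4]. Neumann [19] showed, in computable analysis, that fixed point sets of nonexpansive mappings correspond to convex sets described from the outside. The least number of nested limits is Hansen's solvability complexity index [9], and Colbrook and Hansen [6] used descriptive set theory to bound it from below for spectral problems. We pass from descriptions of sets to the sets themselves by Vaught's category transform [23], in the way familiar from the theory of quasi-Polish spaces [3].

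We now define the objects of the paper. A *problem* $S$ assigns to each $K\in\mathcal K$ a nonempty closed set $S(K)\subset K$. A *selection* is a map $s:\mathcal K\to C$ with $s(K)\in K$. It is a *selection of $S$* if $s(K)\in S(K)$ for all $K$. We write $K_n\downarrow K$ if $K_1\supset K_2\supset\cdots$ and $K=\bigcap_nK_n$. By weak compactness, such an intersection belongs to $\mathcal K$.

**Definition 1.1.** A selection $s$ is *order continuous*, or of *rank 1*, if
$$K_n\downarrow K\quad\Longrightarrow\quad\|s(K_n)-s(K)\|\to0.$$
It is of *rank $m+1$* if it is a pointwise norm limit of a sequence of selections of rank $m$.

**Definition 1.2.** At step $i$, an *$m$-limit method* chooses a query $q_i\in C$ and a tolerance $\beta_i>0$, and receives an answer $y_i$ with $\|y_i-Tq_i\|\le\beta_i$. It also announces points $x_{\mathbf n}\in H$, indexed by $\mathbf n=(n_1,\dots,n_m)\in\mathbb N^m$. Its decisions are functions of the finitely many answers received so far. It *succeeds for $T$* if, whichever admissible answers are given, every $x_{\mathbf n}$ is announced after finitely many steps and
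$$\lim_{n_m\to\infty}\cdots\lim_{n_1\to\infty}x_{\mathbf n}\in S(Fix(T)),$$
with all limits existing in norm. It *solves $S$* if it succeeds for every nonexpansive $T:C\to C$.

A method may be *deterministic*, with completely arbitrary decision rules. It may also be *randomized*, with rules that are Borel functions of the answers and of a uniform seed $\omega\in[0,1]$. In that case, success is required almost surely against each Borel rule for answering. An *exact method* is defined in the same way, except that it receives $y_i=Tq_i$.

Ordinary iterations have $m=1$. Positive tolerances correspond to the error term in [15], since $(1-\beta_n)Tz+\beta_nErr_n$ lies within $\beta_n\operatorname{diam}C$ of $Tz$. A method has full knowledge of $S$ and unlimited computing power.

The following tools are needed.

**Lemma 1.1.** *Let $A:C\to H$ be cocoercive, let $G:C\to H$ be strongly monotone and Lipschitz, and let $K\in\mathcal K$.*

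(i) *$Sol(A,K)\in\mathcal K$. On this set, $A$ takes a single value $\nu$, and $\langle\nu,\cdot\rangle$ is constant.*

(ii) *$Sol(G,K)$ is a single point, and it is an order continuous function of $K$.*

(iii) (cf. [4]) *$Sol(A+\varepsilon G,K)\to Sol(G,Sol(A,K))$ in norm as $\varepsilon\downarrow0$.*

*Proof.* (i) For small $r>0$, $Sol(A,K)$ is the fixed point set of the nonexpansive mapping $P_K(Id-rA)$. Adding the inequalities for two solutions $p,p'$ gives $\langle Ap-Ap',p-p'\rangle\le0$. Hence $Ap=Ap'$, and both inequalities are equalities.

(ii) For small $r>0$, $Id-rG$ has a Lipschitz constant $\theta<1$, and $x=Sol(G,K)$ is the fixed point of $P_K(Id-rG)$. With $u=x-rGx$, we obtain
$$\|Sol(G,K')-x\|\le(1-\theta)^{-1}\|P_{K'}u-P_Ku\|,\quad\forall K'\in\mathcal K.\tag{1.1}$$
It remains to recall that $K_n\downarrow K$ implies $P_{K_n}u\to P_Ku$ [22].

(iii) Denote the two points by $x_\varepsilon$ and $x^*$. Their variational inequalities and the monotonicity of $A$ give $\langle Gx_\varepsilon,x_\varepsilon-x^*\rangle\le0$. Thus $\eta\|x_\varepsilon-x^*\|^2\le\langle Gx^*,x^*-x_\varepsilon\rangle$, where $\eta$ is the strong monotonicity constant. By Minty's lemma, the weak cluster points of $x_\varepsilon$ lie in $Sol(A,K)$. So the right side has a nonpositive upper limit. □

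In a separable metrizable space, $\Sigma_1$ denotes the open sets and $\Pi_m$ the complements of $\Sigma_m$ sets. Further, $\Sigma_{m+1}$ denotes the countable unions of $\Pi_m$ sets, and $\Delta_m=\Sigma_m\cap\Pi_m$. A map between such spaces is of *class $m$* if preimages of open sets are $\Sigma_{m+1}$. Thus class $0$ means continuous, and classes add under composition.

**Lemma 1.2.** [11, Sections 22 and 24]

(i) *A pointwise limit of a sequence of maps of class $m$ is of class $m+1$. If the domain is zero-dimensional, every map of class $m+1$ is such a limit.*

(ii) *In the Cantor space $2^{\mathbb N}$, any two open sets can be shrunk to disjoint open sets with the same union. For each $m\geq 1$, any two disjoint $\Pi_m$ sets are separated by a $\Delta_m$ set, but some two disjoint $\Sigma_m$ sets are not.*

**Lemma 1.3.** [14] *Let $X$ be separable, metrizable, and zero-dimensional, and let $m\ge0$. Let $R(x)\subset H$ be nonempty and closed for each $x\in X$. If $\{x:R(x)\cap V\ne\emptyset\}$ is $\Sigma_{m+1}$ for every open $V\subset H$, then there is a map $\Phi$ of class $m$ with $\Phi(x)\in R(x)$ for all $x$.*

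Next, we describe convex sets by sequences of integers. Enumerate the functions $\langle v,\cdot\rangle-r$, with $v$ in a countable dense subset of $H$ and $r$ rational, as $h_1,h_2,\dots$. After multiplication by positive constants, each $h_i$ is $1$-Lipschitz and satisfies $|h_i|\le1$ on $C$. For $K\in\mathcal K$ and $\sigma\in\mathbb N^{\mathbb N}$, put
$$E(K)=\{i:\max_Kh_i<0\},\qquad K_\sigma=\{x\in C:h_{\sigma(n)}(x)\le0,\ \forall n\}.$$
Let $\mathcal N=\{\sigma:K_\sigma\ne\emptyset\}$, with the product topology.

**Lemma 1.4.** *If the range of $\sigma$ is $E(K)$, then $K_\sigma=K$. If $K_n\downarrow K$, then the sets $E(K_n)$ increase to $E(K)$.*

*Proof.* A point of $C\setminus K$ is strictly separated from $K$ by an affine function. Since $C$ is bounded, this function can be chosen among the $h_i$. For the second claim, clearly $E(K_n)\subset E(K_{n+1})\subset E(K)$. If $i\in E(K)$, the weakly compact sets $K_n\cap\{h_i\ge0\}$ decrease to the empty set, so one of them is empty. □

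For a finite or infinite sequence $\sigma$, write $h^+=\max\{h,0\}$ and define
$$\varphi_\sigma=\sup_n2^{-n}(h_{\sigma(n)}^+)^2,\qquad T_\sigma x=\arg\min_{y\in C}\Big\{\varphi_\sigma(y)+\frac12\|y-x\|^2\Big\},\quad x\in H.$$
Denote the minimum value by $g_\sigma(x)$. The function $\varphi_\sigma$ is convex and continuous on $C$, so the proximal mapping $T_\sigma$ is nonexpansive. For $\sigma\in\mathcal N$, we have $Fix(T_\sigma)=\arg\min_C\varphi_\sigma=K_\sigma$.

**Lemma 1.5.** *Let $\sigma\in\mathcal N$ and $x\in H$, and let $w$ consist of the first $N$ terms of $\sigma$.*

(i) *$\|T_\sigma x-T_wx\|^2\le2^{-N}$.*

(ii) *If $\varphi_w(T_wx)>2^{-N}$, then $T_\sigma x=T_wx$ and $g_\sigma(x)=g_w(x)$.*

(iii) *If $P_Cx\notin K_\sigma$, then the hypothesis of* (ii) *holds for all large $N$.*

*Proof.* Put $p=T_\sigma x$, $p_N=T_wx$, and $\delta=\varphi_\sigma-\varphi_w$. Then $0\le\delta\le2^{-N}$ on $C$. Adding the strong convexity inequalities at the two minimizers gives
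$$\|p-p_N\|^2\le\delta(p_N)-\delta(p).$$
This proves (i). Under the hypothesis of (ii), we have $\delta(p_N)=0$, and (ii) follows.

For (iii), suppose first that $p\in K_\sigma$. Then $\varphi_\sigma(y)\le\|y-p\|^2$ on $C$. Comparing $p$ with $p+t(y-p)$ and letting $t\downarrow0$ gives $\langle p-x,y-p\rangle\ge0$ for all $y\in C$. So $p=P_Cx$, which is excluded. Therefore $\varphi_\sigma(p)>0$, and $\varphi_w(p_N)\to\varphi_\sigma(p)$ by (i). □

**Lemma 1.6.** *Let $S$ be a problem and let $X\subset\mathcal N$.*

(i) *If an $m$-limit method succeeds for every $T_\sigma$ with $\sigma\in X$, then there is a map $\Phi:X\to H$ of class $m$ with $\Phi(\sigma)\in S(K_\sigma)$.*

(ii) *For every exact $m$-limit method and unit vector $e$, there is a countable set $Z\subset\mathbb R$, depending only on $e$ and on the rules for choosing queries, with the following property. Assertion* (i) *holds for this method whenever all $K_\sigma$, $\sigma\in X$, lie in one hyperplane $\langle e,\cdot\rangle=t$ with $t\notin Z$.*

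*Proof.* We regard a deterministic method as one that ignores its seed.

(i) Answer a query $(q,\beta)$ by $T_wq$, where $w$ is the initial segment of $\sigma$ of least length $N\ge1$ with $2^{-N}\le\beta^2$. This is admissible by Lemma 1.5(i). For fixed $\omega$, each finite part of the run is determined by finitely many terms of $\sigma$. Hence, if $\sigma_j\to\sigma$ in $X$, then almost surely $x_{\mathbf n}(\sigma_j,\omega)=x_{\mathbf n}(\sigma,\omega)$ for all large $j$.

Thus each $x_{\mathbf n}$ is a continuous map from $X$ into $L^0([0,1];H)$, with the topology of convergence in probability. By Lemma 1.2(i), the iterated limit $\Xi:X\to L^0([0,1];H)$ is of class $m$. Let $R(\sigma)$ be the support of the law of $\Xi(\sigma)$. It is a nonempty closed subset of $S(K_\sigma)$. For open $V\subset H$,
$$\{\sigma:R(\sigma)\cap V\ne\emptyset\}=\Xi^{-1}\{Y:\mathbb P(Y\in V)>0\}.$$
The set of such $Y$ is open by the portmanteau theorem. So Lemma 1.3 provides $\Phi$.

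(ii) Given finite words $w_1,\dots,w_j$, where $j\ge0$, let $q(w_1,\dots,w_j;\omega)$ be the next query when the first $j$ queries have been answered using $T_{w_1},\dots,T_{w_j}$. There are countably many random variables $\langle e,P_Cq(w_1,\dots,w_j;\cdot)\rangle$. Let $Z$ be the set of all their atoms.

If $t\notin Z$, then almost surely none of these variables equals $t$. By induction and Lemma 1.5(iii), every query in the run on $T_\sigma$ then passes the test of Lemma 1.5(ii) for some initial segment $w$ of $\sigma$. The exact answer is the same for all members of $\mathcal N$ that extend $w$. So each finite part of the run is again determined by finitely many terms of $\sigma$, and the proof of (i) applies. □

## 2. Main Results

**Theorem 2.1.** *Let $C$ be a nonempty, bounded, closed, and convex subset of a separable real Hilbert space. Let $S$ be a problem and let $m\ge1$. The following statements are equivalent.*

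(a) *Some deterministic $m$-limit method solves $S$.*

(b) *Some deterministic or randomized $m$-limit method solves $S$.*

(c) *There is a map $\Phi:\mathcal N\to H$ of class $m$ with $\Phi(\sigma)\in S(K_\sigma)$ for all $\sigma$.*

(d) *$S$ has a selection of rank $m$.*

*In particular, a strongly convergent iteration with positive tolerances exists for $S$ if and only if $S$ has an order continuous selection.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 1.6(i).

(d) ⇒ (a). Let $D=\operatorname{diam}C$. Choose $\beta_i\downarrow0$ and queries $q_i$ such that every tail of $\{q_i\}$ is dense in $C$. Put $C_1=C$ and
$$C_{i+1}=\{p\in C_i:\|y_i-p\|^2\le\|q_i-p\|^2+\beta_i(2D+\beta_i)\}.\tag{2.1}$$
The inequality is affine in $p$, so these sets are closed and convex. They contain $Fix(T)$, because $\|y_i-p\|\le\|q_i-p\|+\beta_i$ for every fixed point $p$. Conversely, let $p\in\bigcap_iC_i$. Along a subsequence, $q_i\to p$ and $y_i\to Tp$, so (2.1) gives $Tp=p$. Hence $C_i\downarrow Fix(T)$.

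Write the given selection as $s=\lim_{n_m}\cdots\lim_{n_2}s_{n_2,\dots,n_m}$, where the $s_{n_2,\dots,n_m}$ are order continuous. Then the points $x_{\mathbf n}=s_{n_2,\dots,n_m}(C_{n_1})$ have the iterated limit $s(Fix(T))$.

(c) ⇒ (d). The difficulty is that $\Phi(\sigma)$ may depend on the description $\sigma$, and not only on the set $K_\sigma$. We remove this dependence in three steps.

*Step 1: a category transform.* Call a family $\mathcal A\subset\mathcal K$ *steady* if $K_n\downarrow K$ implies $1_{\mathcal A}(K_n)\to1_{\mathcal A}(K)$. For a finite word $w$, let
$$\mathcal U_w=\{K\in\mathcal K:\text{all terms of }w\text{ belong to }E(K)\}.$$
By Lemma 1.4, every union of families $\mathcal U_w$ is steady.

For $K\in\mathcal U_w$, let $[w]_K$ be the set of $\sigma\in E(K)^{\mathbb N}$ that extend $w$. It is a nonempty Polish subspace of $\mathcal N$. For a Borel set $B\subset\mathcal N$, put
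$$B^w=\{K\in\mathcal U_w:B\cap[w]_K\text{ is nonmeager in }[w]_K\}.$$

If $B$ is open, then $B^w$ is the union of the $\mathcal U_v$ over those extensions $v$ of $w$ all of whose extensions in $\mathcal N$ lie in $B$. This follows from the Baire category theorem. So $B^w$ is steady in this case.

Borel sets have the Baire property. Hence the complement of a Borel set $B'$ is nonmeager in $[w]_K$ exactly when $B'$ is meager in some $[v]_K$ with $v$ extending $w$. It follows that
$$\Big(\bigcup_j(\mathcal N\setminus B_j)\Big)^w=\bigcup_j\ \bigcup_{v\text{ extends }w}(\mathcal U_v\setminus B_j^v).\tag{2.2}$$

*Step 2: a topology on $\mathcal K$.* Let $\{V_l\}$ be a countable base of $H$. Each set $\Phi^{-1}(V_l)$ is obtained from open sets by $m$ successive applications of the operation "countable union of complements". Only countably many open sets $O$ occur in these representations. Let $\tau$ be the topology on $\mathcal K$ generated by all the corresponding families $O^w$, all the $\mathcal U_w$, and their complements.

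This topology has a countable base of clopen sets. It is Hausdorff, since $E(K)$ determines $K$. Therefore it is separable, metrizable, and zero-dimensional. Its generators are steady, so
$$K_n\downarrow K\quad\Longrightarrow\quad K_n\to K\text{ in }\tau.\tag{2.3}$$
The first application of (2.2) turns the clopen families $O^w$ into $\tau$-open families. Each later application raises the Borel level by one. Consequently $(\Phi^{-1}(V_l))^\emptyset$ is $\Sigma_m$ in $(\mathcal K,\tau)$, where $\emptyset$ denotes the empty word.

*Step 3: the selection.* Define the closed set
$$R(K)=H\setminus\bigcup\{V_l:\Phi^{-1}(V_l)\text{ is meager in }E(K)^{\mathbb N}\}.$$
Then $\Phi(\sigma)\in R(K)$ for a comeager set of $\sigma\in E(K)^{\mathbb N}$. Hence $R(K)\ne\emptyset$, and
$$\{K:R(K)\cap V_l\ne\emptyset\}=(\Phi^{-1}(V_l))^\emptyset.$$
The sequences with range $E(K)$ are also comeager in $E(K)^{\mathbb N}$. For these, $K_\sigma=K$ and so $\Phi(\sigma)\in S(K)$. Since $S(K)$ is closed, we conclude that $R(K)\subset S(K)$.

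By Lemma 1.3, there is a selection $s$ of $S$ that is of class $m-1$ on $(\mathcal K,\tau)$. By Lemma 1.2(i), it is an $(m-1)$-fold iterated limit of $\tau$-continuous maps $u:\mathcal K\to H$. Replace each $u$ by the selection $K\mapsto P_Ku(K)$. The iterated limit remains $P_Ks(K)=s(K)$. If $K_n\downarrow K$, then (2.3) gives
$$\|P_{K_n}u(K_n)-P_Ku(K)\|\le\|u(K_n)-u(K)\|+\|P_{K_n}u(K)-P_Ku(K)\|\to0.$$
So the new selections are order continuous, and $s$ has rank $m$. □

Call $S$ *hereditary* if $S(K)\cap K'\subset S(K')$ whenever $K'\subset K$. Minimization problems and variational inequalities have this property. For them, the shrinking scheme of [21], with the projection replaced by a suitable selection, is universal. As in [12], the errors need not be summable.

**Corollary 2.1.** *Suppose that some $1$-limit method solves a hereditary problem $S$. Then there is a selection $s$ of $S$ with the following property. For every nonexpansive $T:C\to C$, the iteration*
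$$C_1=C,\qquad q_i=s(C_i),\qquad\|y_i-Tq_i\|\le\beta_i\to0,\qquad C_{i+1}\text{ given by (2.1)},$$
*generates a sequence $\{q_i\}$ that converges strongly to a point of $S(Fix(T))$.*

*Proof.* By Theorem 2.1, we may take $s$ order continuous. Let $C_\infty=\bigcap_iC_i$, which contains $Fix(T)$. Then $q_i\to p=s(C_\infty)\in C_\infty$. Passing to the limit in (2.1) gives $Tp=p$. Thus $p\in S(C_\infty)\cap Fix(T)\subset S(Fix(T))$. □

The criterion also decides problems that are not variational inequalities.

**Corollary 2.2.** *Let $C$ have nonempty interior. A $1$-limit method that always converges strongly to an extreme point of $Fix(T)$ exists if and only if $\dim H<\infty$.*

*Proof.* Suppose that $\dim H=\infty$. Take an orthonormal sequence $\{e_j\}$ and a closed ball in $C$ with center $z$ and radius $\rho>0$. Let $K_n$ be the intersection of this ball with $z+\overline{\operatorname{span}}\{e_j:j\ge n\}$. Then $K_n\downarrow\{z\}$, but every extreme point of $K_n$ is at distance $\rho$ from $z$. So the problem $S(K)=\overline{\operatorname{ext}K}$ has no order continuous selection.

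Now let $\dim H<\infty$. Fix an enumeration of $\mathbb N^2$ and an index $i_0$ with $h_{i_0}>0$ on $C$. Given $K$, let $(i_j,l_j)$, $j\ge1$, be the first pair $(i,l)$ such that
$$K\cap\{h_i\ge1/l\}\ne\emptyset,\quad\operatorname{diam}(K\cap\{h_i\ge0\})<2^{-j},\quad K\cap\{h_i\ge0\}\subset\{h_{i_{j-1}}>0\}.$$
Such a pair exists. Indeed, $h_{i_{j-1}}$ is positive at some extreme point $x$ of $K$. For a small open ball $W$ around $x$, the compact set $\operatorname{conv}(K\setminus W)$ misses $x$, so some $h_i$ is positive at $x$ and negative on $K\setminus W$.

The slices $K\cap\{h_{i_j}\ge0\}$ shrink to a point $s(K)$. If $s(K)$ is the midpoint of $u,v\in K$, then each slice contains $u$ or $v$, which forces $u=v$. Thus $s(K)$ is extreme.

For fixed indices, each of the three displayed conditions defines a steady family, by compactness. Hence, if $K_n\downarrow K$, the first $j$ pairs for $K_n$ eventually agree with those for $K$. Then $s(K_n)$ and $s(K)$ both lie in the $j$-th slice of $K_n$, so their distance is less than $2^{-j}$. Thus $s$ is order continuous, and Theorem 2.1 applies to $S(K)=\{s(K)\}$. □

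**Remark 2.1.** The necessity of (d) extends to all schemes, explicit or implicit, whose iterates depend continuously on $T$ in the uniform metric. Indeed, $\sigma\mapsto T_\sigma$ is continuous by Lemma 1.5(i), so such a scheme yields (c).

It does not extend to all exact methods. Let $C=[-1,1]^2$ and $p_j=(-1/j,(-1)^j)$. Let $S(K)=\{p_j\}$ for the least $j$ with $p_j\in K$, and let $S(K)=K$ if there is no such $j$. An exact method solves $S$ by testing the equalities $Tp_j=p_j$ in turn while running Halpern's iteration. However, the decreasing sets $K_n=\overline{\operatorname{conv}}\{p_j:j\ge n\}$ have $S(K_n)=\{p_n\}$, so no selection of $S$ is order continuous.

We turn to the second question. Given cocoercive operators $A_1,\dots,A_k:C\to H$, define
$$K^0=K,\qquad K^j=Sol(A_j,K^{j-1}),\quad1\le j\le k.$$
For a contraction $f:C\to C$, let $\bar x(K)$ be the viscosity solution, that is, the unique point with $\bar x=P_{K^k}f(\bar x)$. For $k=1$, $K=Fix(T)$, and $\Omega\ne\emptyset$, Lemma 1.1(i) gives $K^1=\Omega$. In that case, $\bar x(K)$ is the limit found in [15].

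**Theorem 2.2.** *Let $C$ be as in Theorem 2.1, let $d=\dim H\in\mathbb N\cup\{\infty\}$, and let $k\ge1$.*

(i) *For all cocoercive $A_1,\dots,A_k$ and every contraction $f$, a deterministic method with $\min\{k+1,d\}$ limits solves the problem $K\mapsto\{\bar x(K)\}$.*

(ii) *Suppose that $C$ has nonempty interior, and let $1\le\ell\le\min\{k,d-1\}$. There are constant operators $A_1,\dots,A_k$ for which no $\ell$-limit method, deterministic or randomized, solves the problem $K\mapsto K^k$. This remains true if all limits are taken weakly.*

(iii) *If in addition $d\ge\ell+2$, then* (ii) *also holds for exact methods.*

Thus the worst-case number of limits is the same whether one asks for the viscosity solution or for an arbitrary solution.

*Proof.* *Step 1: $k+1$ limits suffice.* We claim that $K\mapsto Sol(G,K^j)$ has rank $j+1$ for every strongly monotone Lipschitz operator $G$. For $j=0$, this is Lemma 1.1(ii). The induction step follows from Lemma 1.1(iii), since
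$$Sol(G,K^j)=\lim_{n\to\infty}Sol(A_j+G/n,K^{j-1}).$$
Now take $j=k$ and $G=Id-f$, and apply Theorem 2.1.

*Step 2: $d$ limits suffice if $d<\infty$.* Give $\mathcal K$ the Hausdorff metric, and let $\mathcal G_r$ be the Grassmannian of $r$-dimensional linear subspaces of $H$. We say that $L:X\to\mathcal K$ has closed graph if $\{(x,p):p\in L(x)\}$ is closed in $X\times C$. Such a map is of class $1$. Indeed, $C$ is compact, so for open $U$ the set $\{x:L(x)\subset U\}$ is open and the set $\{x:L(x)\cap U\ne\emptyset\}$ is $\Sigma_2$.

We prove the following claim by induction on $r$, for all finite lists of cocoercive operators at once, including the empty list.

*Claim.* Let $X$ be separable and metrizable. Let $L:X\to\mathcal K$ have closed graph, let $V:X\to\mathcal G_r$ be continuous, and assume that $L(x)-L(x)\subset V(x)$ for all $x$. Then $x\mapsto L(x)^k$ is of class $r$.

If $r=0$, then $L(x)^k=L(x)$ is a single point, and it depends continuously on $x$. Let $r\ge1$. For $0\le j\le k$, put
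$$M_j(x)=\{p\in L(x):A_ip\perp V(x)\text{ for }1\le i\le j\},\qquad F_j=\{x:M_j(x)\ne\emptyset\}.$$
Each $M_j$ has closed graph, so $X=F_0\supset F_1\supset\cdots\supset F_k$ are closed.

On $F_j$, we have $L(x)^j=M_j(x)$. To see this by induction on $j$, note that every point of $M_j(x)$ solves the variational inequality for $A_j$ on $M_{j-1}(x)$. Since $A_j$ is constant on the solution set, every solution lies in $M_j(x)$. In particular, $x\mapsto L(x)^k$ is of class $1$ on $F_k$.

On $F_{j-1}\setminus F_j$, the map $x\mapsto(M_{j-1}(x),V(x))$ is of class $1$ and takes values in
$$Y=\{(K,W)\in\mathcal K\times\mathcal G_r:\ K-K\subset W,\ P_WA_jp\ne0\text{ for all }p\in K\}.$$
On $Y$, the map $L'(K,W)=Sol(A_j,K)$ has closed graph. By compactness, the value $\nu(K)$ of $A_j$ on this set is therefore continuous. Since $P_W\nu(K)\ne0$, the subspace
$$V'(K,W)=W\cap\nu(K)^\perp$$
defines a continuous map $Y\to\mathcal G_{r-1}$. Moreover, $L'-L'\subset V'$ by Lemma 1.1(i).

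Apply the induction hypothesis to $Y,L',V'$ and the operators $A_{j+1},\dots,A_k$. It shows that the final solution set is a function of class $r-1$ on $Y$. By composition, $x\mapsto L(x)^k$ is of class $r$ on $F_{j-1}\setminus F_j$. These sets and $F_k$ form a finite partition of $X$ into $\Delta_2$ sets, so the claim follows.

Take $X=\mathcal N$, $L(\sigma)=K_\sigma$, and $V(\sigma)=H$. By (1.1), the fixed point of $P_Kf$ is continuous in $K$ for the Hausdorff metric. Hence $\sigma\mapsto\bar x(K_\sigma)$ is of class $d$. Theorem 2.1 now completes the proof of (i).

*Step 3: a family of difficult convex sets.* Let $e_1,\dots,e_{\ell+1}$ be orthonormal. Put $A_j\equiv e_j$ for $j\le\ell$ and $A_j\equiv0$ for $j>\ell$. Then $K^k=K^\ell$ is obtained from $K$ by minimizing $\langle e_1,\cdot\rangle,\dots,\langle e_\ell,\cdot\rangle$ in turn.

By Lemma 1.2(ii), choose disjoint $\Sigma_{\ell+1}$ sets $Q_0,Q_1\subset2^{\mathbb N}$ that no $\Delta_{\ell+1}$ set separates. We shall arrange that each minimization removes one level from the description of these sets. This follows the way in which the leftmost path of a tree encodes the Turing jump.

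Consider two $\Sigma_{r+1}$ subsets of a Cantor space $X$, where $r\ge1$. They are built from open sets $U_1,U_2,\dots$ by $r$ applications of the operation "countable union of complements". Put $J(a)=(1_{U_n}(a))_n\in2^{\mathbb N}$. In the construction of the two sets, replace $U_n$ by the clopen set $\{(a,b):b(n)=1\}$. This produces two $\Sigma_r$ subsets of $X\times2^{\mathbb N}$, whose preimages under $a\mapsto(a,J(a))$ are the original sets.

Apply this reduction $\ell$ times to $Q_0,Q_1$. We obtain maps $J_j:(2^{\mathbb N})^j\to2^{\mathbb N}$, $1\le j\le\ell$, whose coordinates are indicators of open sets. We also obtain open sets $O_0,O_1\subset(2^{\mathbb N})^{\ell+1}$ such that, with $b_j^*=J_j(a,b_1^*,\dots,b_{j-1}^*)$,
$$a\in Q_i\iff(a,b_1^*,\dots,b_\ell^*)\in O_i,\quad i=0,1.\tag{2.4}$$
Shrink $O_0,O_1$ to disjoint open sets with the same union. This preserves (2.4), because $Q_0\cap Q_1=\emptyset$.

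Let $\Gamma$ consist of all $(a,b_1,\dots,b_\ell,y)\in(2^{\mathbb N})^{\ell+1}\times\{0,1\}$ satisfying
$$b_j\ge J_j(a,b_1,\dots,b_{j-1})\text{ coordinatewise for all }j,\qquad(a,b_1,\dots,b_\ell)\notin O_{1-y}.$$
Each condition fails on an open set, so $\Gamma$ is compact. Every initial segment $(a,b_1,\dots,b_j)$ satisfying the first $j$ inequalities extends to a member of $\Gamma$. A value of $y$ is always available because $O_0\cap O_1=\emptyset$.

For $b\in2^{\mathbb N}$, write $|b|=\sum_n2^{-n}b(n)$. Fix an interior point $z$ of $C$, and take $\rho>0$ so small that the continuous map
$$\pi(b_1,\dots,b_\ell,y)=z+\rho\Big(\sum_{j=1}^\ell|b_j|e_j+ye_{\ell+1}\Big)$$
takes values in $C$. Let $\Gamma_a$ be the section of $\Gamma$ at $a$, and define
$$K(a)=\operatorname{conv}\pi(\Gamma_a).$$
This is a nonempty compact convex set of finite dimension.

The minimizers of a linear functional on the convex hull of a compact set form the convex hull of its minimizers on that set. Also, $b\ge b'$ and $b\ne b'$ imply $|b|>|b'|$. Hence the first minimization retains exactly the members of $\Gamma_a$ with $b_1=b_1^*$. The second retains those that also have $b_2=b_2^*$, and so on. After $\ell$ steps, (2.4) yields
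$$a\in Q_i\quad\Longrightarrow\quad\langle x-z,e_{\ell+1}\rangle=i\rho\ \text{ for all }x\in K(a)^k.\tag{2.5}$$

*Step 4: the lower bounds.* For each $i$, the set $\{a:i\in E(K(a))\}$ is open, since its complement is a projection of the compact set $\Gamma\cap\{h_i\circ\pi\ge0\}$. Fix $i_*\in E(C)$ and identify $\mathbb N$ with $\mathbb N^2$. Let $\sigma_a(i,n)=i$ if $i\in E(K(a'))$ for all $a'$ that agree with $a$ in the first $n$ places, and let $\sigma_a(i,n)=i_*$ otherwise. Then $a\mapsto\sigma_a$ is continuous, and the range of $\sigma_a$ is $E(K(a))$. By Lemma 1.4, $K_{\sigma_a}=K(a)$.

Suppose that an $\ell$-limit method solves $K\mapsto K^k$, possibly with weak limits. Project its outputs orthogonally onto $\operatorname{span}\{z,e_1,\dots,e_{\ell+1}\}$. The resulting method succeeds, with norm limits, for every $T_{\sigma_a}$. Lemma 1.6(i) provides a map $\Phi$ of class $\ell$ on $\{\sigma_a:a\in2^{\mathbb N}\}$ with $\Phi(\sigma_a)\in K(a)^k$. The function
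$$\psi(a)=\rho^{-1}\langle\Phi(\sigma_a)-z,e_{\ell+1}\rangle$$
is of class $\ell$. By (2.5), it equals $0$ on $Q_0$ and $1$ on $Q_1$. The disjoint $\Pi_{\ell+1}$ sets $\psi^{-1}(0)$ and $\psi^{-1}(1)$ are separated by a $\Delta_{\ell+1}$ set. That set also separates $Q_0$ from $Q_1$, a contradiction. This proves (ii).

For (iii), take a unit vector $e$ orthogonal to $e_1,\dots,e_{\ell+1}$. Given an exact method, let $Z$ be the countable set in Lemma 1.6(ii). Choose the interior point $z$ in Step 3 so that $t=\langle e,z\rangle\notin Z$. Every $K(a)$ lies in the hyperplane $\langle e,\cdot\rangle=t$, so the same contradiction follows from Lemma 1.6(ii). □

For $k=1$ and $\dim H\ge3$, Theorem 2.2 shows that no change of algorithm can remove the hypothesis $\Omega\ne\emptyset$ from the convergence theorem of [15], if the target becomes $Sol(A,Fix(T))$. This holds even with exact evaluations and weak convergence. The obstruction is already present in smooth convex optimization.

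**Corollary 2.3.** *Consider the problems*
$$\text{minimize }\langle e_1,x\rangle\quad\text{subject to }x\in\arg\min g,$$
*where $e_1$ is the first coordinate vector and $g:\mathbb R^3\to\mathbb R$ is convex, has a $1$-Lipschitz gradient, and has a nonempty set of minimizers contained in the unit ball. Consider any algorithm that produces each iterate after finitely many exact evaluations of $g$ and $\nabla g$. If it is deterministic, then for some $g$ its iterates do not converge to a solution. If it is randomized, with Borel rules, then for some $g$ they fail to do so with positive probability.*

*Proof.* Let $C$ be the closed unit ball and take $k=\ell=1$. For $\sigma\in\mathcal N$, the Moreau envelope $g_\sigma$ is convex, its gradient $Id-T_\sigma$ is $1$-Lipschitz, and $\arg\min g_\sigma=K_\sigma$. The proof of Lemma 1.6(ii) permits queries anywhere in $H$. It also permits answers that include $g_\sigma(q)$, since Lemma 1.5(ii) determines this value from the same initial segment of $\sigma$. Steps 3 and 4 of the proof of Theorem 2.2 therefore apply to the functions $g_{\sigma_a}$. □
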